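# Private Noise Hides the Topology of an Undirected Consensus Network Only for Logarithmic Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— Suppose that the agents of a consensus network try to conceal their links from an observer by adding private stationary noise to their updates. We ask how much time a noise power $\kappa$ buys them. For undirected networks the answer is $(\log\kappa)^{1+o(1)}$. We give an algorithm that recovers the exact topology from $O(\log\kappa)$ consecutive measurements. The injected noises need only be independent and strictly stationary: no Gaussianity, ergodicity, mixing or spectral smoothness is assumed, and the weights need not be generic. For Gaussian noise the observation length is also nearly logarithmic in the number of agents. Conversely, four agents can hide their topology for order $\log\kappa/\log\log\kappa$ steps. A link weight, or a one-way link, can be hidden for order $\kappa$ steps. In the worst case, therefore, an undirected topology is learned exponentially sooner than the system can be identified.

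## I. INTRODUCTION

Talukdar, Deka, Attree, Materassi and Salapaka [1] showed that the graph of an undirected consensus network with colored noise can be read from the phases of its Wiener filters, apart from certain exceptional cases. One of their motivations is cyber security, where users want to keep their relations secret. Such users can choose their noise. They can make it loud, give it a long memory, and steer it into the exceptional cases. This article determines how long that defense lasts against the best observer.

Exact recovery from infinite data is studied in [1], [2], [3]. The closest finite sample result is due to Doddi, Deka, Talukdar and Salapaka [4]. Their observation length is logarithmic in the number $m$ of agents, but polynomial in the conditioning of the spectrum and in the mixing constants. They assume Gaussian noise and a lower bound on the imaginary part of the Wiener filter on every edge. Related guarantees assume equal noise spectra on an acyclic graph [5], or a known noise spectrum [6]. On the side of the defender, [7] perturbs the reported measurements, [8] designs noise to slow the decay of the error in the estimated weight matrix, and [9] modifies the weights by feedback. For static Gaussian graphical models, sample sizes free of the condition number are known [10], [11]. Those results use independent samples, which are unavailable here.

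Let $\kappa$ be the available power, in units of the receiver noise. For fixed $m\ge4$ and a fixed lower bound on the nonzero weights, we prove that the optimal observation length $T^*$ satisfies

$$c\,\frac{\log\kappa}{\log\log\kappa}\le T^*\le C\log\kappa \tag{1}$$

for large $\kappa$. For Gaussian noise, $O(\log m\cdot\log(\kappa\log m))$ measurements suffice. For consensus networks, this replaces the polynomial dependence on conditioning in [4] by a logarithm and removes the mixing and separation hypotheses. To our knowledge, no earlier finite sample guarantee covers arbitrary stationary noise.

The reason behind (1) is that an agent can drown out a neighbor only by being louder, and it is then heard by that neighbor. The two signal-to-noise ratios of a link have a product that does not depend on the noise levels. A static form of this cancellation appears in [10]. The difficulty is to exploit it when the louder agent changes arbitrarily with frequency and the spectra cannot be estimated.

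Our construction adapts several known devices: log-periodogram estimation of the prediction error [12], pairwise comparison of candidates by bounded scores [13], the conformal center of points on a sphere [14], and time shifts as a source of randomness for stationary series [15].

Section II collects standard tools and Section III describes the model. Section IV defines a score that compares two candidate rows of weights. Section V proves that the score reveals the edges and presents the algorithm. Lower bounds are in Section VI and conclusions in Section VII.

## II. PRELIMINARIES

We write $\iota=\sqrt{-1}$, and $e_k$ for the $k$th coordinate vector. The norm $\|\cdot\|$ is the maximum norm on vectors and the induced norm on matrices. The letters $c,C$ without subscripts denote positive absolute constants unless stated otherwise. We put $\langle f\rangle=\frac1\pi\int_0^\pi f(\theta)\,d\theta$. A polynomial $f(z)=\sum_s f_sz^s$ acts on a sequence by $(f\star p)(t)=\sum_s f_s\,p(t+s)$.

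Three standard facts are used.

*Fact 1 (Jensen's formula):* If $f$ is a real rational function without poles in the open unit disc, then $\langle\log|f(e^{\iota\theta})|\rangle\ge\log|f(0)|$. Equality holds if $f$ has no zeros there.

*Fact 2 (Logarithmic derivatives [16], [17, Sec. 5.6]):* If $Q$ is a complex polynomial of degree at most $K$ and $\vartheta>0$, the set $\{x\in\mathbb R:|Q'(x)|>\vartheta|Q(x)|\}$ has length at most $CK/\vartheta$.

*Fact 3 (Uniform deviations):* Let $f_1,\dots,f_n$ be independent random real functions of $b\in\mathbb R^d$, with $n\ge2$. Suppose that each set $\{(b,s):f_g(b)>s\}$ is always a Boolean combination of an absolutely bounded number of polynomial inequalities of absolutely bounded degree. Let $\Lambda$ be continuous and nondecreasing, with values in $[-M,M]$. Then, with probability at least $1-\delta'$,

$$\sup_b\Big|\frac1n\sum_g\big(\Lambda(f_g(b))-\mathbb E\Lambda(f_g(b))\big)\Big|\le CM\sqrt{\frac{d\log n+\log(1/\delta')}{n}}.$$

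Indeed, the indicators of the $n$ sets form at most $(Cn)^{d+1}$ patterns as $(b,s)$ varies [18]. Symmetrization, the maximal inequality for a finite class and the bounded differences inequality [19] give the estimate for indicators. None of these steps needs identical distributions. Integration over the levels of $\Lambda$ finishes the argument.

## III. CONSENSUS DYNAMICS WITH MASKING NOISE

As in [1], the states of $m\ge2$ agents evolve by

$$x(t+1)=Ax(t)+p(t). \tag{2}$$

The observer sees $x(0),\dots,x(T)$ and seeks the edge set $\mathcal E=\{\{i,j\}:i\ne j,\ a_{ij}>0\}$. Fix $0<\alpha\le1/3$ and $\kappa\ge2$.

*Definition 1 (Admissible network):* The system (2) is admissible if the following hold.

1. The entries of $A$ are nonnegative, its row sums are at most one, and its nonzero entries are at least $\alpha$. Its diagonal is positive, and $a_{ij}>0$ if and only if $a_{ji}>0$.
2. The noise of agent $k$ is $p_k=\nu_k+u_k$. The receiver noise $\nu_k$ is white Gaussian with mean zero and variance one. The masking noise $u_k$ is any strictly stationary real process. These $2m$ processes are independent.
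3. $\mathbb E\,p_k(0)^2\le\kappa$ and $\mathbb E\,x_k(0)^2\le\kappa$ for all $k$. The initial state may depend on the noises.

The network is *Gaussian* if, in addition, each $u_k$ is a centered Gaussian process and each $x_k(0)$ is Gaussian. Degenerate Gaussian laws are allowed.

The matrix $A$ may be stochastic and need not be symmetric. The noise spectra may have atoms or singular parts. The number $T^*$ in (1) is the least $T$ for which some estimator returns $\mathcal E$ with probability at least $0.9$ on every admissible network. In (1), $C$ depends on $m$ and $\alpha$.

*Remark 1:* Little power is needed to defeat the phase test of [1]. Take a triangle with all entries of $A$ equal to $1/3$, and white noises of variances $5,5,1$. By [1, Theorem 5.1], the Wiener filter between agents 1 and 2 is a positive multiple of $6\cos\omega-7$. Its phase is $\pi$ at every frequency, so this true edge is pruned even with infinite data.

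Given an error probability $0<\delta<1/2$, we fix

$$\varepsilon=10^{-7}\alpha^2,\quad \beta=\varepsilon^2,\quad R=\frac5{\alpha\beta^2},\quad e^M=150R^2,\quad \eta=\frac{\varepsilon e^{-M}}{500},\quad n=\Big\lceil C_0\,\eta^{-4}\log\frac m\delta\Big\rceil. \tag{3}$$

Here $C_0$ is a sufficiently large absolute constant. Note that $1/\eta$ is a polynomial in $1/\alpha$.

Let $d=\min(m,\lfloor1/\alpha\rfloor)$. Let $\mathcal B$ be the set of nonnegative row vectors with sum at most one and at most $d$ nonzero entries. It contains every row $a_j$ of $A$.

For an agent $j$ and a candidate $b\in\mathcal B$, put $\Delta=a_j-b$, so that $\sum_k|\Delta_k|\le2$. The transfer function from $p_k$ to the residual $x_j(t+1)-b\,x(t)$ is

$$F_k(\theta)=\mathbf 1_{k=j}+\Delta(e^{\iota\theta}I-A)^{-1}e_k .$$

Also put $U_k(\theta)=4\,|e_k^{\mathsf T}(e^{\iota\theta}I-A)^{-1}e_k|$.

*Lemma 3.1:* For $0<\theta\le\pi$ we have $\|(e^{\iota\theta}I-A)^{-1}\|\le5/(\alpha\theta^2)$, $U_k\ge2$ and $|F_k|\le U_k$. Moreover,

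$$\langle\log U_k\rangle=\log4,\qquad\langle\log|F_j|\rangle\ge0,\qquad\langle\log|F_i|\rangle\ge\log|\Delta_i|\quad(i\ne j). \tag{4}$$

*Proof:* The first bound follows from diagonal dominance, because

$$|e^{\iota\theta}-a_{kk}|-(1-a_{kk})\ge a_{kk}(1-\cos\theta)\ge\alpha\theta^2/5 .$$

For $|\zeta|<1$ let $v=(I-\zeta A)^{-1}e_k$, so that $v=e_k+\zeta Av$. Every coordinate other than $v_k$ has modulus at most $|\zeta|\|v\|$. Hence $\|v\|=|v_k|$ and $|v_k-1|\le|v_k|$, which gives $|v_k|\ge1/2$.

Letting $\zeta\to e^{-\iota\theta}$ yields $U_k=4|v_k|\ge2$ and $|F_k|\le1+2|v_k|\le U_k$. Finally, apply Fact 1 to the three functions $v_k$, $\;1+\zeta\Delta(I-\zeta A)^{-1}e_j$ and $\Delta(I-\zeta A)^{-1}e_i$. ∎

## IV. COMPARING CANDIDATE WEIGHTS

*Narrowband Filters*

Divide $(\beta,\pi)$ into $n$ windows $\Theta_g$ of length $\gamma=(\pi-\beta)/n$, with midpoints $\theta_g$. On $[\beta,\pi]$ the resolvent has norm at most $R$, so $|F_k|\le4R$ and $|dF_k/d\theta|\le2R^2$. By (3),

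$$F_k\text{ and }|F_k|^2\text{ vary by at most }\eta\text{ on each window.} \tag{5}$$

Split each window into three equal open intervals $I_l$. We write $l\in g$ for these three indices. Choose $\omega_l$ in the middle third of $I_l$, in such a way that $\omega_1,\dots,\omega_{3n},2\pi$ are linearly independent over $\mathbb Q$. Put $z_l=e^{\iota\omega_l}$.

For integers $L\ge80n$ and $K\ge1$, define the iterated moving average

$$h_l(z)=\frac1L\sum_{s=0}^{L-1}(z/z_l)^s,\qquad q_l(z)=h_l(z)^K .$$

From $x(0),\dots,x(KL)$ the observer can compute the filtered residuals

$$r_{jl}(b)=(q_l\star x_j)(1)-b\,(q_l\star x)(0).$$

To separate the contributions of the agents, let $B_l(z)$ be the matrix polynomial with

$$(zI-A)B_l(z)=q_l(z)I-q_l(A), \tag{6}$$

and set $N_{kl}=(q_l\star p_k)(0)$ and $X_{kl}=(B_le_k\star p_k)(0)$. Both depend on $p_k$ alone. Solving (2) gives

$$r_{jl}(b)=N_{jl}+\Delta\Big(q_l(A)x(0)+\sum_kX_{kl}\Big). \tag{7}$$

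Summing geometric series gives

$$\|h_l(A)\|\le\frac{2R}L\le\frac18,\qquad |h_l(e^{\iota\theta})|\le\frac{10n}L\le\frac18\quad\text{for }\theta\in(-\pi,\pi]\setminus I_l . \tag{8}$$

We also have

$$B_l(z)=E_l(z)\sum_{s=0}^{K-1}h_l(z)^s\,h_l(A)^{K-1-s}, \tag{9}$$

where $E_l$ is defined as in (6) with $h_l$ in place of $q_l$. The norms of the coefficients of $E_l$ sum to at most $L/2$.

*A Score for Three Points*

Identify $\mathbb C\cup\{\infty\}$ with the sphere of diameter one. The chordal distance between $\rho$ and $\rho'$ is

$$\frac{|\rho-\rho'|}{\sqrt{(1+|\rho|^2)(1+|\rho'|^2)}} .$$

It is the sine of the angle between the complex lines spanned by $(\rho,1)$ and $(\rho',1)$. The height of $\rho$ on the sphere is $|\rho|^2/(1+|\rho|^2)$.

*Definition 2 (Three point score):* Given $\rho=(\rho_1,\rho_2,\rho_3)$, weight each point by the squared chordal distance between the other two. Use equal weights if all three coincide. Let $y$ be the weighted mean of the heights. Then $\psi(\rho)$ is $\log\frac y{1-y}$, clipped to $[-M,M]$.

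For finite points that are not all equal, substitution shows that

$$\frac y{1-y}=\frac{\sum_lw_l|\rho_l|^2}{\sum_lw_l},\qquad w_1=|\rho_2-\rho_3|^2,\quad w_2=|\rho_1-\rho_3|^2,\quad w_3=|\rho_1-\rho_2|^2. \tag{10}$$

*Lemma 4.1:*

(a) $\psi(1/\rho_1,1/\rho_2,1/\rho_3)=-\psi(\rho)$.

(b) Moving each point by a chordal distance at most $s$ changes $\psi$ by at most $68e^Ms$.

(c) Let $|\tau|\le4R$, let $W\in\mathbb C^3$, and let $D=\min_{l\ne l'}|W_l-W_{l'}|$. If $\varphi$ is a uniform angle, then

$$\mathbb E\,\psi\big((\tau+e^{\iota\varphi}W_l)_l\big)\ge\log\Big(|\tau|^2+\eta+\tfrac13\min(D,1)^2\Big)-\varepsilon .$$

*Proof:* (a) Inversion preserves chordal distances and replaces each height by one minus that height.

(b) Let $\mathbf c\in\mathbb R^3$ list the three chordal distances. The normalized weights are the squared coordinates of $\mathbf c/|\mathbf c|_2$. The motion changes $\mathbf c$ by at most $4s$ in Euclidean norm. If $\mathbf c\ne0$, the weights therefore change by at most $16s/|\mathbf c|_2$ in total. The original heights differ from one another by at most $|\mathbf c|_2$, and each moves by at most $s$. Hence $y$ changes by at most $17s$, which is also clear when $\mathbf c=0$. The clipped function of $y$ is $4e^M$-Lipschitz.

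(c) The weights in (10) are unchanged by translations and rotations. So the expression in (10) equals $|\tau+e^{\iota\varphi}W_*|^2+v$, where $W_*$ is the weighted mean of $W$ and

$$v=\frac{3w_1w_2w_3}{(w_1+w_2+w_3)^2}$$

is its weighted variance ($v=0$ if the points coincide). The sides of the triangle satisfy $D\le D_2\le D_3\le2D_2$. Thus $\sum_lw_l\le2D_2^2+D_3^2\le3D_2D_3$, and $v\ge v_0:=\min(D,1)^2/3$.

We claim that $\mathbb E\psi\ge\log(|\tau|^2+v_0)$. We have

$$\psi\ge\min\{M,\ \log(|\tau+e^{\iota\varphi}W_*|^2+v_0)\}.$$

If $|W_*|\ge2|\tau|$, the claimed bound holds for every $\varphi$. Otherwise the logarithm is at most $\log(9|\tau|^2+1)\le M$, and the claim follows from subharmonicity of $z\mapsto\log(|z|^2+v_0)$.

Also $\mathbb E\psi\ge-M$. To conclude, use $\max(\log x,-M)\ge\log(x+\eta)-\eta e^M$ for $x\ge0$. ∎

The score of a candidate $b$ against a candidate $b'$ at agent $j$ is

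$$S_j(b,b')=\frac\gamma\pi\sum_{g=1}^n\psi\Big(\Big(\frac{r_{jl}(b)}{r_{jl}(b')}\Big)_{l\in g}\Big), \tag{11}$$

with $0/0=1$. By Lemma 4.1(a), $S_j(b,b')=-S_j(b',b)$. A large score counts against $b$. The cost of denying that $j$ listens to $i$ is

$$G_{ji}=\inf_{b\in\mathcal B,\ b_i=0}\ \sup_{b'\in\mathcal B}S_j(b,b'). \tag{12}$$

## V. RECOVERING THE EDGES

We first show that the edges are revealed whenever the filtered noises have random phases, however their amplitudes are distributed. We then show that stationarity forces such phases once $K$ is of order $\log\kappa$.

*Definition 3 (Random phases):* Agent $k$ has random phases if $p_k$ can be coupled with nonzero complex variables $\xi_{kl}$, $1\le l\le3n$, with two properties.

1. Their arguments are independent, uniform, and jointly independent of the moduli $\sigma_{kl}=|\xi_{kl}|$.
2. With probability at least $1-\delta/(4m)$, all but at most $2\eta n$ indices $l$ satisfy

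$$\sigma_{kl}\ge2^{-K},\qquad|N_{kl}-\xi_{kl}|\le\eta\sigma_{kl},\qquad\|X_{kl}-(z_lI-A)^{-1}e_k\xi_{kl}\|\le\eta\sigma_{kl}. \tag{13}$$

We generate each $\xi_k$ from $p_k$ using separate auxiliary randomness, so the pairs $(p_k,\xi_k)$ are independent. A window is *good for $k$* if its three indices satisfy (13).

*Theorem 5.1:* Suppose that every agent of an admissible network has random phases, and that $\mathbb P(\|x(0)\|>\eta4^K)\le\delta/4$. Then, with probability at least $1-\delta$,

$$G_{ji}+G_{ij}\le10\varepsilon\ \text{ for every non-edge},\qquad G_{ji}+G_{ij}\ge70\varepsilon\ \text{ for every edge}.$$

*Proof:* Outside an event of probability $\delta/2$, we have $\|x(0)\|\le\eta4^K$, and each agent has at most $2\eta n$ windows that are not good. We will apply Fact 3 at most $m^{d+2}$ times: once for each agent or ordered pair of agents, and each support of size $d$. Take $\delta'=\delta/(2m^{d+2})$. By (3), each deviation is then at most $\varepsilon$. We work on the intersection of all these events. The expectations below are not conditioned on that intersection.

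*Step 1: no candidate beats the true row by much.* Fix $j$ and, for $b\in\mathcal B$, put

$$\tau_g=F_j(\theta_g),\qquad W_l=\frac{\Delta\sum_{k\ne j}X_{kl}}{\xi_{jl}},\qquad D_g=\min_{l\ne l'\in g}|W_l-W_{l'}| .$$

Let $l\in g$, where $g$ is good for $j$. By (8), $\|q_l(A)x(0)\|\le\eta2^{-K}\le\eta\sigma_{jl}$. Hence (5), (7) and (13) give

$$|r_{jl}(b)/\xi_{jl}-(\tau_g+W_l)|\le6\eta,\qquad|r_{jl}(a_j)/\xi_{jl}-1|\le\eta .$$

The vector $(\tau_g+W_l,1)$ has length at least one. So $r_{jl}(b)/r_{jl}(a_j)$ is within chordal distance $7\eta$ of $\tau_g+W_l$, however large $W_l$ is. Use Lemma 4.1(b) on the good windows and $|\psi|\le M$ on the others. Since $\gamma/\pi\le1/n$,

$$S_j(b,a_j)\ge\frac\gamma\pi\sum_g\psi\big((\tau_g+W_l)_{l\in g}\big)-2\varepsilon .$$

Condition on the noises $p_k$ with $k\ne j$, on the moduli $\sigma_{jl}$, and on the differences of the arguments of $\xi_{jl}$ within each window. What remains random in $W$ is one uniform rotation per window. These rotations are independent and do not affect $D_g$.

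Both $\tau_g$ and $W_l$ are affine in $b$, so Fact 3 applies to the expression (10). Combine it with Lemma 4.1(c). By (5), $|\tau_g|^2+\eta\ge|F_j(\theta)|^2$ on $\Theta_g$. Therefore, for all $b$,

$$S_j(b,a_j)\ge\frac1\pi\sum_g\int_{\Theta_g}\log\Big(|F_j|^2+\tfrac13\min(D_g,1)^2\Big)d\theta-4\varepsilon .$$

By Lemma 3.1, the integrand is at least $\log|F_j|^2+\min(D_g,1)^2/(6U_j^2)$. The same lemma gives

$$\frac1\pi\int_\beta^\pi\log|F_j|^2\,d\theta\ge-\frac2\pi\int_0^\beta\log\frac{20}{\alpha\theta^2}\,d\theta=-\frac{2\beta}\pi\big(\log(4R)+2\big)\ge-\varepsilon .$$

Writing $\mu_g\in(0,1]$ for the mean of $U_j^{-2}$ over $\Theta_g$, we obtain

$$S_j(b,a_j)\ge-5\varepsilon+\frac\gamma{6\pi}\sum_g\mu_g\min(D_g,1)^2\qquad\text{for all }b\in\mathcal B. \tag{14}$$

By antisymmetry, $S_j(a_j,b)\le5\varepsilon$ for all $b$. If $\{i,j\}$ is not an edge, then $a_j$ is allowed in the infimum (12), so $G_{ji}\le5\varepsilon$. Likewise $G_{ij}\le5\varepsilon$.

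*Step 2: the noise of another agent separates the three points.* Fix $i\ne j$. Put $\lambda_l=\sigma_{il}/\sigma_{jl}$, and let $\bar\lambda_g$ be the median of the three values $\lambda_l$, $l\in g$. Define

$$D_g^\circ=\bar\lambda_g\big(|F_i(\theta_g)|/3-6\eta\big)_+ .$$

Obtain $W_l^\circ$ from $W_l$ by replacing $\Delta X_{il}$ with $F_i(\theta_g)\xi_{il}$. If $g$ is good for $i$, then $|W_l-W_l^\circ|\le3\eta\lambda_l$, by (5) and (13). Let $\mathcal H_g(b)$ be the event that

$$|W_l^\circ-W_{l'}^\circ|\ge\tfrac13|F_i(\theta_g)|\max(\lambda_l,\lambda_{l'})\quad\text{for all }l\ne l'\in g .$$

The larger of any two values is at least the median. So this event implies $D_g\ge D_g^\circ$ whenever $g$ is good for $i$.

Now condition on the pairs $(p_k,\xi_k)$ with $k\ne i$, and on the moduli $\sigma_{il}$. The points $W_l^\circ$ are independent and uniform on circles of radii $|F_i(\theta_g)|\lambda_l$. A disc with one third of the radius of a circle covers at most a fraction $\arcsin(1/3)/\pi<1/6$ of it. Applying this to the larger circle of each of the three pairs shows that $\mathcal H_g(b)$ has conditional probability at least $1/2$. If $F_i(\theta_g)=0$, the event holds trivially.

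Apply Fact 3 to the functions $\mathbf 1_{\mathcal H_g(b)}\,\mu_g\min(D_g^\circ,1)^2$. They take values in $[0,1]$, and their superlevel sets have the required form after clearing square roots. The windows that are not good for $i$ cost at most $2\eta\le\varepsilon$. Thus (14) gives, for all $b\in\mathcal B$,

$$S_j(b,a_j)\ge-7\varepsilon+\frac1{12\pi}\sum_g\int_{\Theta_g}\frac{\min(D_g^\circ,1)^2}{U_j^2}\,d\theta. \tag{15}$$

*Step 3: the amplitudes cancel across an edge.* Let $\{i,j\}\in\mathcal E$. Take any candidate $b$ for agent $j$ with $b_i=0$, and any candidate $\tilde b$ for agent $i$ with $\tilde b_j=0$. Mark the quantities belonging to $(i,\tilde b)$ with a tilde.

The median used in $\tilde D_g^\circ$ is $1/\bar\lambda_g$. Consequently, the product $D_g^\circ\tilde D_g^\circ$ does not depend on the noise. For $\theta\in\Theta_g$, put $f=|F_i|/U_i$ and $\tilde f=|\tilde F_j|/U_j$, both in $[0,1]$. From (5) and $U_k\ge2$,

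$$D_g^\circ\tilde D_g^\circ\ge\tfrac49(f-10\eta)_+(\tilde f-10\eta)_+\ge\tfrac49(f\tilde f-20\eta).$$

With $\chi=|F_i\tilde F_j|/(U_iU_j)^3\in[0,1]$, it follows that

$$\frac{\min(D_g^\circ,1)^2}{U_j^2}+\frac{\min(\tilde D_g^\circ,1)^2}{U_i^2}\ge\frac{\min(D_g^\circ\tilde D_g^\circ,1)}{(U_iU_j)^2}\ge\frac49(\chi-20\eta).$$

By convexity of the exponential and (4),

$$\langle\chi\rangle\ge e^{\langle\log\chi\rangle}\ge a_{ji}a_{ij}/4^6\ge\alpha^2/4096 .$$

This is where both directions of the link are needed. Adding the two instances of (15),

$$S_j(b,a_j)+S_i(\tilde b,a_i)\ge-14\varepsilon+\frac1{27}\Big(\frac{\alpha^2}{4096}-\beta-20\eta\Big)\ge70\varepsilon .$$

Take the infimum over $b$ and $\tilde b$. ∎

*Theorem 5.2:* A Gaussian admissible network satisfies the hypotheses of Theorem 5.1 when $L=80n$ and $K\ge C\log(n\kappa)$.

*Proof:* Fix $k$ and use the spectral representation $p_k(t)=\int e^{\iota t\theta}dZ(\theta)$. The spectral measure dominates $d\theta/2\pi$ and has mass at most $\kappa$. With $z=e^{\iota\theta}$, put

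$$\xi_{kl}=\int_{I_l}q_l(z)\,dZ,\qquad X^\circ_{kl}=\int_{I_l}q_l(z)(zI-A)^{-1}e_k\,dZ .$$

The intervals $I_l$ are disjoint subsets of $(0,\pi)$. Hence these pairs are independent over $l$ and are circular complex Gaussian. This gives the first property in Definition 3.

Let $s_l=\mathbb E|\xi_{kl}|^2$. We have $q_l(z_l)=1$ and $|q_l'|\le KL/2$ on the unit circle. So $|q_l|\ge1/2$ when $|\theta-\omega_l|\le1/(KL)$, and $s_l\ge1/(4\pi KL)$. Expanding the resolvent about $z_l$ gives

$$\mathbb E\|X^\circ_{kl}-(z_lI-A)^{-1}e_k\xi_{kl}\|\le\sum_{r\ge1}R^{r+1}\gamma^r\sqrt{s_l}\le2R^2\gamma\sqrt{s_l}.$$

Discard $l$ if $\sigma_{kl}<\sqrt{\eta s_l}/2$, or if the norm on the left exceeds $\eta^{3/2}\sqrt{s_l}/4$. Each event has probability at most $\eta/4$. By Hoeffding's inequality, more than $2\eta n$ indices are discarded with probability at most $e^{-\eta^2n/6}\le\delta/(8m)$. For the remaining indices that norm is at most $\eta\sigma_{kl}/2$, and

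$$\sigma_{kl}\ge\sqrt{\eta/(16\pi KL)}\ge2^{-K}.$$

By (6), (8) and (9), the variable $N_{kl}-\xi_{kl}$ and each coordinate of $X_{kl}-X^\circ_{kl}$ are integrals against $dZ$ of functions bounded by $4KL8^{-K}$. Gaussian tails show that all of them have modulus at most $4nKL8^{-K}\sqrt\kappa$, except with probability $12n(m+1)e^{-n^2/4}\le\delta/(8m)$. For the stated $K$, this modulus is at most $\eta2^{-K}/2$. This proves (13).

Finally, $\|x(0)\|\le(n+1)\sqrt\kappa\le\eta4^K$, except with probability $2me^{-n^2/2}\le\delta/4$. ∎

Without Gaussianity, different frequency bands need not be independent. We instead obtain the phases from a random time shift. The next lemma shows that a narrowband stationary process behaves locally like a sinusoid. The error is relative to the current amplitude, which may be far below the root mean square amplitude.

*Lemma 5.3:* Let $V$ be a strictly stationary complex process, let $|z_0|=1$, and put $\nabla V(t)=z_0^{-1}V(t+1)-V(t)$. For integers $J,K\ge1$ and numbers $0<\vartheta\le1$, $\lambda>0$,

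$$\mathbb P\big(|\nabla V(0)|>\vartheta|V(0)|+3\lambda\big)\le\frac C{\vartheta J}+\frac{2(eJ)^K}\lambda\,\mathbb E|\nabla^KV(0)| .$$

*Proof:* Let $\hat V(t)=z_0^{-t}V(t)$. Its $s$th forward difference is $z_0^{-t}\nabla^sV(t)$. Let $Q$ be the polynomial of degree less than $K$ that agrees with $\hat V$ at $0,\dots,K-1$. Newton's formula gives

$$\hat V(t)-Q(t)=\sum_{s=0}^{t-K}\binom{t-1-s}{K-1}z_0^{-s}\nabla^KV(s).$$

For $0\le t\le JK$, the binomial coefficients sum to $\binom tK\le(eJ)^K$. Hence

$$\mathbb P(|\hat V(t)-Q(t)|>\lambda)\le(eJ)^K\,\mathbb E|\nabla^KV(0)|/\lambda .$$

The set of real points where $|Q'|>\vartheta|Q|/2$ has at most $2K+1$ components. By Fact 2 its length is at most $CK/\vartheta$. It therefore meets at most $CK/\vartheta$ of the intervals $[t,t+1]$, $t\in\mathbb Z$. On any other such interval, Gronwall's inequality gives $|Q(t+1)-Q(t)|\le\vartheta|Q(t)|$. If also $|\hat V-Q|\le\lambda$ at both endpoints, then $|\nabla V(t)|\le\vartheta|V(t)|+3\lambda$.

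By stationarity, the last inequality fails with the same probability at every $t$. Average this probability over $t=0,\dots,JK-1$. ∎

*Theorem 5.4:* There are $L$ and $K_0$, depending only on $m,\alpha,\delta$, such that every admissible network satisfies the hypotheses of Theorem 5.1 when $K\ge K_0\log\kappa$.

*Proof:* Let $t_*$ be uniform on $\{0,\dots,H-1\}$. By the Kronecker–Weyl theorem, $(z_l^{t_*})_l$ converges in law to the uniform distribution on the torus as $H\to\infty$. We can therefore fix $H$, and couple $t_*$ with independent uniform angles $\varphi_l$, so that

$$|z_l^{t_*}-e^{\iota\varphi_l}|\le\eta/(4R)\quad\text{for all }l \tag{16}$$

except with probability $\delta/(16m)$. Put $\vartheta=\eta/(16R^2H)$. With $C$ as in Lemma 5.3, choose integers $J$ and $L$ such that

$$3n(m+1)H\,\frac C{\vartheta J}\le\frac\delta{16m},\qquad L\ge\max(80n,\,32eJR).$$

None of these choices involves $\kappa$, $A$ or the law of the noise.

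Fix $k$. Let $p$ be a copy of $p_k$ independent of $(t_*,\varphi)$, and consider the stationary processes $N_l=q_l\star p$ and $X_l=B_le_k\star p$. Take $z_0=z_l$ in Lemma 5.3. The polynomial $(z/z_l-1)h_l(z)$ has coefficients of total modulus $2/L$. Together with (8) and (9), this gives

$$\mathbb E|\nabla^KV(0)|\le KL^2(4R/L)^K\sqrt\kappa$$

when $V$ is $N_l$ or a coordinate of $X_l$. For $\lambda=4^{-K}$, the second term in Lemma 5.3 is thus at most $2KL^22^{-K}\sqrt\kappa$.

The polynomial $q_l$ has at most $KL$ coefficients, of total modulus one. So the receiver noise adds an independent Gaussian variable of variance at least $1/(2KL)$ to the real or the imaginary part of $N_l(t)$. Consequently,

$$\mathbb P(|N_l(t)|<2^{-K})\le2^{1-K}\sqrt{KL},$$

and $N_l(t)\ne0$ almost surely. Also $\mathbb P(|p(t)|>2^K)\le\kappa4^{-K}$.

Take $K_0$ large enough that $4\cdot2^{-K}\le\vartheta$ and that a union bound applies. Then, with probability at least $1-\delta/(4m)$, we have (16) and, for all $l$ and $0\le t<H$,

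$$|N_l(t)|\ge2^{-K},\quad|p(t)|\le2^K,\quad|\nabla N_l(t)|\le2\vartheta|N_l(t)|,\quad\|\nabla X_l(t)\|\le\vartheta\|X_l(t)\|+3\cdot4^{-K}.$$

Work on this event. By (6),

$$X_l(t+1)-AX_l(t)=e_kN_l(t)-q_l(A)e_k\,p(t).$$

It follows that $\|(z_lI-A)X_l(t)-e_kN_l(t)\|\le\vartheta(\|X_l(t)\|+|N_l(t)|)$. Since $R\vartheta\le1/2$, we get $\|X_l(t)\|\le(2R+1)|N_l(t)|$, and then

$$\|X_l(t)-(z_lI-A)^{-1}e_kN_l(t)\|\le4R^2\vartheta\,|N_l(t)|. \tag{17}$$

Iterating the bound on $\nabla N_l$ gives $|N_l(t)-z_l^tN_l(0)|\le4\vartheta H|N_l(0)|$.

Define $\xi_l=e^{\iota\varphi_l}N_l(0)$ on the whole probability space. These variables have the first property in Definition 3. On the event above, (16) gives $|N_l(t_*)-\xi_l|\le\eta|\xi_l|/(2R)$. With (17), this yields

$$\|X_l(t_*)-(z_lI-A)^{-1}e_k\xi_l\|\le8R^2\vartheta|\xi_l|+\tfrac12\eta|\xi_l|\le\eta|\xi_l| .$$

Thus (13) holds at every index for the shifted process $p(\cdot+t_*)$. By stationarity this process has the law of $p_k$, so we have the required coupling.

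Finally, Markov's inequality gives $\mathbb P(\|x(0)\|>\eta4^K)\le m\kappa\eta^{-2}16^{-K}\le\delta/4$ for large $K_0$. ∎

*Learning Algorithm*

---

**Algorithm 1** Topology Learning under Masking Noise

**Input:** measurements $x(0),\dots,x(T)$ and parameters $\alpha,\delta$
**Output:** edge set $\bar{\mathcal E}$

1. Fix the constants (3).
2. Take $L$ from Theorem 5.4, or $L=80n$ if the network is Gaussian. Put $K=\lfloor T/L\rfloor$.
3. Compute $(q_l\star x)(0)$ and $(q_l\star x)(1)$ for $l=1,\dots,3n$.
4. Compute $G_{ji}$ from (11) and (12) for all $i\ne j$.
5. Return $\bar{\mathcal E}=\{\{i,j\}:G_{ji}+G_{ij}>40\varepsilon\}$.

---

*Theorem 5.5:* Algorithm 1 returns $\mathcal E$ with probability at least $1-\delta$ in each of the following cases.

- The network is admissible and $T\ge C_1\log\kappa$, where $C_1$ depends only on $m,\alpha,\delta$.
- The network is admissible and Gaussian, and $T\ge C_2\log(m/\delta)\,\log\big(\kappa\log(m/\delta)\big)$, where $C_2$ is a polynomial in $1/\alpha$.

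*Proof:* Combine Theorem 5.1 with Theorem 5.4 in the first case, and with Theorem 5.2 and (3) in the second. ∎

*Remark 2:* The algorithm does not use $\kappa$. The margin in Theorem 5.1 allows $\psi$ to be rounded to multiples of $\varepsilon$. For each pair of supports, (12) then becomes a semialgebraic problem in $2d$ variables. Cylindrical decomposition [18] solves it in a number of arithmetic operations polynomial in $n$ when $\alpha$ is fixed. Step 4 is therefore polynomial in $m$ for fixed $\alpha$ and $\delta$. The constants in (3) were chosen for ease of proof and are far too large for practical use.

## VI. WHAT THE AGENTS CAN HIDE

Our first construction concentrates the masking power near a frequency at which two different networks have the same spectrum. A short record then shows almost nothing of the other frequencies.

*Theorem 6.1:* Let $N=T+1$ and $\kappa\ge4(10N)^{4N}$. There are two Gaussian admissible networks on four agents, with symmetric stochastic weights and different cycles as topologies, such that every estimator errs on one of them with probability at least $1/4$.

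*Proof:* Let $A$ and $A'$ belong to the cycles $1\text{–}2\text{–}3\text{–}4\text{–}1$ and $1\text{–}3\text{–}2\text{–}4\text{–}1$, with all link and self weights equal to $1/3$. Consider the orthonormal basis

$$\tfrac12(1,1,1,1),\quad\tfrac12(1,-1,-1,1),\quad\tfrac12(1,1,-1,-1),\quad\tfrac12(1,-1,1,-1).$$

In this basis $A=\mathrm{diag}(1,\frac13,\frac13,-\frac13)$ and $A'=\mathrm{diag}(1,\frac13,-\frac13,\frac13)$.

Put $\vartheta=1/(50N)$ and $\Gamma=(2N/\vartheta)^{2N}=(10N)^{4N}$. Let $\mathcal J$ consist of the angles within $\vartheta$ of $\pm\pi/2$. Give every agent Gaussian noise with spectral density $s=1+\Gamma\mathbf 1_{\mathcal J}$.

The four modes are then driven by independent noises with density $s$. Start the first mode at zero and the other three in steady state. All second moments in Definition 1 are at most $4\Gamma$. The two networks differ only by an exchange of the spectra

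$$f_\pm=\frac s{|e^{\iota\theta}\mp1/3|^2}$$

of the last two modes. These satisfy $\frac9{16}s\le f_\pm\le\frac94s$ and $|f_+-f_-|\le3|\cos\theta|\,f_+$.

Let $v$ be a polynomial of degree less than $N$, evaluated on the unit circle. Interpolate it at $N$ angles spaced $2\vartheta/N$ apart in $[\pi/2-\vartheta,\pi/2+\vartheta]$. The Lagrange polynomials have modulus at most $(2N/\vartheta)^{N-1}$ on the circle. Apply the Cauchy–Schwarz inequality and average over the offset of the angles. This gives

$$\int_{-\pi}^\pi|v|^2\le\frac{\pi N^2}\vartheta\Big(\frac{2N}\vartheta\Big)^{2N-2}\int_{\mathcal J}|v|^2\le\vartheta\Gamma\int_{\mathcal J}|v|^2 .$$

Since $|\cos\theta|\le\vartheta$ on $\mathcal J$, we obtain $\int|v|^2|\cos\theta|\,s\le2\vartheta\int|v|^2s$. Therefore

$$\int|v|^2\,|f_+-f_-|\le24\vartheta\int|v|^2f_+ .$$

Let $\Sigma_\pm$ be the $N\times N$ covariance matrices belonging to $f_\pm$. The eigenvalues $\lambda_r$ of $\Sigma_+^{-1}\Sigma_-$ lie within $24\vartheta$ of one. The Kullback–Leibler divergence between the two records is thus

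$$\frac12\sum_{r=1}^N\frac{(\lambda_r-1)^2}{\lambda_r}\le2N(24\vartheta)^2<\frac12 .$$

By Pinsker's inequality their total variation distance is below $1/2$, which proves the claim. ∎

For $m>4$, add isolated agents. Theorems 5.5 and 6.1 then prove (1).

The next result shows that the logarithmic rate holds neither for the weights nor for directed links.

*Theorem 6.2:* Let $\kappa\ge27$ and $1\le T\le c\kappa$, and consider

$$A=\begin{pmatrix}1/3&a\\a'&1/3\end{pmatrix}.$$

For each of the following pairs of hypotheses, there are Gaussian noises and initial states satisfying items 2 and 3 of Definition 1 for which every test errs under one hypothesis with probability at least $1/4$.

- The weight of an undirected link: $a'=1/3$, and $a=1/3$ or $a=1/2$.
- The presence of a one-way link: $a'=0$, and $a=0$ or $a=1/3$.

*Proof:* All these matrices are stable, and we run them in steady state. Put $\sigma=\sqrt{\kappa/3}\ge3$ and

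$$H_a(z)=z-\tfrac13-\frac{aa'}{z-1/3}.$$

On the unit circle, $5/12\le|H_a|\le19/12$. Let $w$ and $p_2$ be independent white Gaussian noises of variance one, and set $p_1=\sigma H_a(z)w$. The spectral density of $p_1$ lies between $1$ and $\kappa$. Solving (2) gives

$$x_1=\sigma w+\frac a{(z-1/3)H_a(z)}\,p_2,\qquad x_2=\frac{a'x_1+p_2}{z-1/3}.$$

The filter applied to $p_2$ in the first equation has gain at most $1.8$. Hence both states have variance at most $\kappa$, and the spectral density of $(x_1/\sigma,p_2)$ lies between $(1-1.8/\sigma)^2I$ and $(1+1.8/\sigma)^2I$.

The record consists of $2T+2$ linear functionals of this pair of processes, and the functionals do not depend on $a$. The two covariance matrices of the record therefore have generalized eigenvalues $1+O(1/\sigma)$, bounded away from zero. The divergence is $O(T/\kappa)$, and Pinsker's inequality completes the proof. ∎

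## VII. CONCLUSION

Independent stationary noise is a poor way to conceal an undirected consensus network. To defeat every observer for $T$ steps, the agents need power at least exponential in $T$, and on some networks power $e^{O(T\log T)}$ is enough. Power proportional to $T$ can conceal a weight or a one-way link.

We have not closed the factor $\log\log\kappa$ in (1). We also do not know whether the product of logarithms in the Gaussian bound can be replaced by a sum, and for general noise we give no explicit dependence on $m$. Noise that is nonstationary, shared between agents, or added to the measurements outside the update loop lies outside our model.
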